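# The Optimal Sample Complexity of Convex Pruning with Subgaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Net-Trim prunes a trained ReLU network by solving an $\ell_1$ program for each layer. Aghasi, Abdi and Romberg proved that it recovers an $s$-sparse neuron with $N$ inputs from $\mathcal O(\kappa^3\log^2\kappa\cdot s\log(eN/s))$ samples. Here $\kappa$ is the squared subgaussian norm of the centered, gated input divided by its smallest covariance eigenvalue. We determine the worst-case sample complexity in this model. For $\kappa$ above an absolute constant and failure probability $e^{-t}$, it has order
$$\kappa\, s\log(eN/s)+\kappa\log\kappa\,(\log s+t).$$
For fixed $\kappa$ and $t$ it equals $(2e+o(1))\,\kappa\, s\log(N/s)$ as $s$ and $N/s$ grow. The nonasymptotic upper bound needs nondegeneracy only on the descent cone, covers the relaxed program, and extends to all convex regularizers. Even for isotropic measurements, it removes a factor $\log\kappa$ from the leading term given by the optimal matrix deviation inequality.

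**Keywords:** Network Pruning, Sparse Recovery, Subgaussian Vectors, Convex Cones, Gaussian Width

## 1 Introduction

A trained neural network usually has many more connections than it needs. Net-Trim [1, 2] removes connections after training: it records the inputs and outputs of a layer and looks for weights of least $\ell_1$ norm that reproduce them. The cost of this convex program grows with the number $P$ of recorded samples, so it matters how small $P$ can be.

Consider a neuron with trained weights $w_0\in\mathbb R^N$ and random input $x$. Following [2], define the *virtual input* and its ratio
$$\upsilon=x\,1_{w_0^\top x>0},\qquad \kappa(\upsilon)=\frac{\|\upsilon-\mathbb E\upsilon\|_{\psi_2}^2}{\lambda_{\min}(\operatorname{cov}\upsilon)}.$$
The main theorem of Aghasi, Abdi and Romberg [2, Theorem 4] concerns an $s$-sparse vector that reproduces the recorded outputs. It is recovered with probability $1-e^{-ct}$ if, for some $\beta\ge1/2$ and with $\kappa=\kappa(\upsilon)$,
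$$P\gtrsim(1+\beta)^2\,\kappa^{3+1/\beta}\,\big(s\log(eN/s)+t\big).$$
The best $\beta$ gives a prefactor of order $\kappa^3\log^2(e\kappa)$. The ratio $\kappa$ is large when a neuron fires rarely or its inputs are strongly correlated. Once $\kappa$ reaches $(N/s)^{1/3}$, the bound asks for more than $N$ samples.

We show that the right condition is
$$P\gtrsim\kappa\Big(s\log(eN/s)+\log(e\kappa)\,(\log s+t)\Big).\tag{1}$$
It is sufficient for every input distribution, and each of its terms is necessary for some distribution. We also find the exact constant in the leading term, which is $2e$.

**Contributions and relations to previous work.** The analysis in [2] uses Tropp's bowling scheme [21], which rests on Mendelson's small-ball method [17]. The sharpest later tool that we know for this question is the matrix deviation inequality of Jeong, Li, Plan and Yılmaz [13, Corollary 1.2], which improves on [16]. It is stated for isotropic rows. Whitening extends it to general rows at the cost of the condition number of the covariance, which can be of order $\kappa$. The resulting bounds compare as follows.

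| Result | Factor multiplying $s\log(eN/s)$ |
|---|---|
| [2, Theorem 4] | $\kappa^3\log^2\kappa$ |
| [13] after whitening | $\kappa^2\log\kappa$ |
| [13], isotropic rows only | $\kappa\log\kappa$ |
| This paper, any covariance | $\kappa$, which is optimal |

The logarithm cannot be removed from the deviation inequality itself [13]. Section 3.2 shows that under (1) the sample matrix may even have a zero column, so a restricted isometry argument cannot give (1).

For Gaussian measurements the threshold $2s\log(N/s)$ is classical [6, 7]. Ayaz and Rauhut [3] obtain twice the variance proxy times $s\log N$ for matrices with independent subgaussian entries. Our leading constant needs no independence within a sample. Anisotropic rows under an incoherence assumption are treated in [14], and rows with few moments in [15].

Our upper bound uses fresh batches of samples to halve the Gaussian width of a convex set of candidate errors. Working in batches is inspired by Gross's golfing scheme [10]. Each step relies on a multiplier inequality in which the width is weighted by the $L_2$ norm of the multiplier, where Mendelson's inequality [18] has an $L_q$ norm with $q>2$. We derive it from van Handel's subgaussian comparison theorem [11] and Talagrand's transportation inequality [20]. The device of absorbing the mean into an extra coordinate comes from [2].

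**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, $\mathbf e_j$ for the coordinate vectors, and $a_+=\max(a,0)$. The vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere. For a set $T$ and a standard Gaussian vector $g$, put
$$h_T(y)=\sup_{v\in T}\langle y,v\rangle,\qquad \omega(T)=\mathbb E\,h_T(g).$$
The subgaussian norm is normalized as in [2]:
$$\|X\|_{\psi_2}=\sup_{\|v\|=1}\ \sup_{k\ge1}\ k^{-1/2}\big(\mathbb E|\langle X,v\rangle|^k\big)^{1/k}.$$
The letters $c,C,C_0,\dots$ denote positive absolute constants, and $\lesssim,\gtrsim,\asymp$ hide such constants. Throughout, $1\le s\le N$ and
$$L=\log(e\kappa),\qquad \ell=\log(N/s).$$

**Outline.** Section 2 recalls the model and the program. Section 3 states the results and describes two extremal inputs. Section 4 contains concluding remarks, and Section 5 contains all the proofs.

## 2 The Neuron Model and the Net-Trim Program

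Fix $w_0\in\mathbb R^N$ and let $x_1,\dots,x_P$ be independent copies of $x$. The neuron outputs $(w_0^\top x_i)_+$, and it is active on $\Omega=\{i:w_0^\top x_i>0\}$. With tolerance $\epsilon\ge0$, Net-Trim solves
$$\operatorname*{minimize}_w\ \|w\|_1\quad\text{subject to}\quad\sum_{i\in\Omega}(x_i^\top w-x_i^\top w_0)^2\le\epsilon^2,\qquad x_i^\top w\le0\ \ (i\notin\Omega).\tag{2}$$
When $\epsilon=0$, the program for a whole layer splits into one such program per neuron.

Let $w^*$ have at most $s$ nonzero entries, with support $S$ and sign vector $\sigma$. As in the proof in [2], $w^*$ is fixed before the samples are drawn. Every $v$ with $\|w^*+v\|_1\le\|w^*\|_1$ lies in the descent cone
$$\mathcal D=\{v:\ \sigma^\top v+\|v_{S^c}\|_1\le0\}.$$
We write $\varphi=\upsilon-\mathbb E\upsilon$ for the centered virtual input.

## 3 Optimal Sample Complexity Bounds

**Theorem 1 (sufficient samples).** *Suppose that $\lambda>0$ and $\kappa\ge1$ satisfy*
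$$\mathbb E\langle\varphi,v\rangle^2\ge\lambda\|v\|^2\quad(v\in\mathcal D),\qquad\|\varphi\|_{\psi_2}^2\le\kappa\lambda.$$
*Let $t\ge1$ and*
$$P\ge C\kappa\big(s\log(eN/s)+L(\log s+t)\big).\tag{3}$$
*Then the following holds with probability at least $1-e^{-t}$. For every $\epsilon\ge0$ for which $w^*$ is feasible for (2), every solution $\hat w$ satisfies*
$$\|\hat w-w^*\|\le C\epsilon\sqrt{\frac{\rho}{\lambda P}},\qquad\rho=\min\Big\{s,\ 1+\frac{\kappa L\,s\log(eN/s)}{P}\Big\}.$$
*In particular, if $w^*$ is feasible with $\epsilon=0$, then it is the unique solution.*

The choice $\lambda=\lambda_{\min}(\operatorname{cov}\upsilon)$ gives the setting of [2]. Theorem 1 also allows a singular covariance.

Two extensions follow by union bounds. For a layer of $N'$ neurons, replace $t$ by $t+\log N'$. To let $w^*$ depend on the samples, take $\lambda=\lambda_{\min}(\operatorname{cov}\upsilon)$. The event in the proof depends on $w^*$ only through $\sigma$, and there are at most $(2eN/s)^s$ sign vectors. Hence $P\ge C\kappa L(s\log(eN/s)+t)$ samples handle all $s$-sparse $w^*$ at once.

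To discuss optimality, call it a *failure* if $w^*$ is feasible for (2) with $\epsilon=0$ but is not the unique solution. Let $P^*=P^*(N,s,\kappa,t)$ be the least $P$ for which failure has probability at most $e^{-t}$, for every input law and $w_0$ with $\kappa(\upsilon)\le\kappa$ and every fixed $s$-sparse $w^*$.

**Theorem 2 (exact order).** *There is an absolute constant $\kappa_0$ such that, for all $\kappa\ge\kappa_0$, $t\ge1$ and $1\le s\le N$,*
$$P^*\asymp\kappa\big(s\log(eN/s)+L(\log s+t)\big).$$

**Theorem 3 (leading constant).** *Fix $\kappa\ge\kappa_0$ and $t\ge1$. As $N/s\to\infty$, uniformly in $s$,*
$$(2e-o(1))\,\kappa\,(s-1)\log(N/s)\ \le\ P^*\ \le\ (2e+o(1))\,\kappa\,s\log(N/s).$$
*If also $s\to\infty$, then $P^*=(2e+o(1))\,\kappa\,s\log(N/s)$.*

Both upper bounds rest on a result about arbitrary convex cones.

**Theorem 4 (subgaussian matrices on convex cones).** *Let $\mathcal C\subset\mathbb R^n$ be a closed convex cone and $d=\omega(\mathcal C\cap\mathbb B)^2$. Let $\kappa\ge1$, and let the rows of $A\in\mathbb R^{P\times n}$ be independent copies of a vector $X$ with*
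$$\mathbb E\langle X,v\rangle^2\ge\|v\|^2\quad(v\in\mathcal C),\qquad\|X\|_{\psi_2}^2\le\kappa.\tag{4}$$
*Let $\nu\ge1$, and suppose that some random vector $z$ satisfies*
$$\mathbb E\langle z,v\rangle_+\ge\|v\|\quad(v\in\mathcal C),\qquad\mathbb E\|z\|\le\nu.\tag{5}$$
*If $t\ge1$ and $P\ge C\kappa(d+L(\log\nu+t))$, then with probability at least $1-e^{-t}$,*
$$\|Av\|^2\ge\frac{cP\,\|v\|^2}{\min\{\nu^2,\ 1+\kappa Ld/P\}}\qquad\text{for all }v\in\mathcal C.$$

Condition (5) always holds with $\nu=\max\{1,\sqrt{2\pi d}\}$. Take $z=\sqrt{2\pi}\,\Pi g$, where $\Pi$ is the projection onto $\mathcal C$, and use $\langle\Pi g,v\rangle\ge\langle g,v\rangle$ on $\mathcal C$ and $\|\Pi g\|=h_{\mathcal C\cap\mathbb B}(g)$.

The lower bounds come from the next two examples. In both, $w^*=w_0$ and $\upsilon=x$.

### 3.1 A Neuron That Is Rarely Fed

Let $\kappa\ge15$, $\eta\in(0,1/2]$ and $p=1/((1-\eta)e\kappa)\le1/20$. Let $\delta$ be Bernoulli$(p)$, and let $g\in\mathbb R^{N-1}$ be an independent standard Gaussian vector. Choose $R>0$ with $\mathbb P\{\|g\|\le R\}\ge1/2$ and $\mathbb E\,g_j^21_{\|g\|\le R}\ge1-\eta$ for all $j$. Set
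$$x=\delta\,1_{\|g\|\le R}\,(2,g),\qquad w_0=(R\sqrt s,\underbrace{1,\dots,1}_{s-1},0,\dots,0).\tag{6}$$
Every nonzero input activates the neuron, but only about $pP$ samples are nonzero. This example accounts for the leading term and its constant.

### 3.2 A Neuron with Rare Features

Let $\xi_1,\xi_2,\dots$ be independent, equal to $q^{-1/2}$ with probability $q$ and to zero otherwise, where $q\asymp1/(\kappa L)$. Scaled Bernoulli variables are also the extremal example in [13]. Let $\chi$ be the absolute value of an independent standard Gaussian variable. For $s<N$ set
$$x=(\xi_1+\chi/2,\ \xi_2,\dots,\xi_{N-1},\ \chi),\qquad w_0=\mathbf e_1+\dots+\mathbf e_s.\tag{7}$$
For $s=N$ take $x=(\xi_1,\dots,\xi_N)$. Recovery requires each of $\xi_1,\dots,\xi_s$ to be nonzero in some sample, which accounts for the term $\kappa L(\log s+t)$.

This example also explains the denominator in Theorem 4. If $P\le\log(N-s-1)/(4q)$, then with probability at least $1-e^{-\sqrt{N-s-1}}$ some coordinate $j$ with $s<j<N$ vanishes in every sample. Such a $P$ is compatible with (3) when $s\le cL$ and $N$ is large. The vector $v=\mathbf e_j-w_0/s$ then lies in $\mathcal D$, has norm at least one, and satisfies
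$$\sum_i(x_i^\top v)^2=s^{-2}\sum_i(x_i^\top w_0)^2.$$
The right side has expectation $\mathcal O(P/s)$ in this range. So recovery succeeds although the squared minimum conic singular value is only $\mathcal O(P/s)$.

## 4 Concluding Remarks

The authors of [2] propose replacing the $\ell_1$ norm by other convex regularizers. The proof of Theorem 1 applies to any finite convex regularizer, with $\mathcal D$ the closure of its descent cone at $w^*$ and with the general choice of $z$ above. Exact recovery then follows from
$$P\ge C\kappa\big(d+L(\log(2+d)+t)\big),\qquad d=\omega(\mathcal D\cap\mathbb B)^2.$$

Three questions are not settled here. We do not determine the optimal sample size when $w^*$ may depend on the samples. We do not claim that the error bound for $\epsilon>0$ is optimal. Finally, like the main theorem of [2], our results take $\kappa$ as given and do not estimate it in the hidden layers of a particular network.

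## 5 Proofs

We use symmetrization, the contraction principle for Rademacher averages, Sudakov's minoration and the Gaussian Poincaré inequality in their textbook forms [4]. We also use four further results.

**(F1)** [11, Corollary 1.2] If $Y$ is centered and $\|Y\|_{\psi_2}\le K$, then $Y$ can be coupled with a standard Gaussian vector $G$ so that $Y=C_0K\,\mathbb E[G\mid Y]$.

**(F2)** [20] If the law of $G$ has relative entropy $H$ with respect to the standard Gaussian law, then $G$ can be coupled with a standard Gaussian vector $G'$ so that $\mathbb E\|G-G'\|^2\le2H$.

**(F3)** [5] Let $V=\sup_f\frac1m\sum_{i\le m}f(X_i)$, where the $X_i$ are i.i.d. and $f$ ranges over a separable class of centered functions with $|f|\le b$ and $\mathbb Ef^2\le a^2$. With probability at least $1-e^{-t}$,
$$V\le2\,\mathbb EV+a\sqrt{2t/m}+4bt/(3m).$$

**(F4)** [9] If $G$ is a standard Gaussian matrix with $m$ rows and $U$ is a finite set of vectors of norm $r$, then
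$$\mathbb E\min_{\|a\|=1}\max_{u\in U}\langle a,Gu\rangle\ge\omega(U)-r\sqrt m.$$

Theorem 4 is proved in Section 5.4, independently of the other theorems.

### 5.1 Proof of Theorem 1

Set
$$X=(\varphi/\sqrt\lambda,\ 1)\in\mathbb R^{N+1},\qquad\mathcal C=\mathcal D\times\mathbb R.$$
Since $\varphi$ is centered, $\mathbb E\langle X,(v,a)\rangle^2\ge\|v\|^2+a^2$ on $\mathcal C$. Also $\|X\|_{\psi_2}^2\le\kappa+1$. Thus (4) holds with $2\kappa$ in place of $\kappa$.

We bound the width by the usual soft-thresholding argument [6]. A standard Gaussian variable satisfies $\mathbb E(|g_j|-\sqrt{2\ell})_+^2\le e^{-\ell}=s/N$. Splitting each coordinate in $S^c$ at level $\sqrt{2\ell}$ gives, for $b\ge0$,
$$\omega\big(\{(v,a)\in\mathbb B:\|v_{S^c}\|_1\le b\}\big)\le\sqrt{s+1}+\sqrt s+b\sqrt{2\ell}.\tag{8}$$
On $\mathcal C\cap\mathbb B$ we may take $b=\sqrt s$, so $d\lesssim s\log(eN/s)$.

Let $z$ equal $2\sqrt{2\pi}\,g_{S\cup\{N+1\}}$ or $-2(\sigma,0)$, each with probability $1/2$. For $(v,a)\in\mathcal C$,
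$$\mathbb E\langle z,(v,a)\rangle_+=\|(v_S,a)\|-\sigma^\top v\ge\|(v_S,a)\|+\|v_{S^c}\|_1\ge\|(v,a)\|.$$
Moreover $\mathbb E\|z\|\le\sqrt{2\pi(s+1)}+\sqrt s\le5\sqrt s$. Theorem 4 with $\nu=5\sqrt s$ shows that, with probability at least $1-e^{-t}$, we have $\|A\bar v\|^2\gtrsim P\|\bar v\|^2/\rho$ for all $\bar v\in\mathcal C$.

Suppose that $w^*$ is feasible and $\hat w$ is a solution. Put $v=\hat w-w^*\in\mathcal D$ and $\bar v=(v,\langle\mathbb E\upsilon,v\rangle/\sqrt\lambda)\in\mathcal C$. Then $\langle X_i,\bar v\rangle=\upsilon_i^\top v/\sqrt\lambda$. Since $\hat w$ and $w^*$ are both feasible,
$$\lambda\|A\bar v\|^2=\sum_{i\in\Omega}(x_i^\top v)^2\le4\epsilon^2.$$
The claim follows from $\|v\|\le\|\bar v\|$. $\square$

### 5.2 Proof of Theorem 2

Theorem 1 gives the upper bound. In the examples $w^*=w_0$ is always feasible, so the failure probability is nonincreasing in $P$. A failure probability above $e^{-t}$ with $P$ samples therefore implies $P^*>P$.

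#### 5.2.1 The Ratio of the First Example

Consider (6), and let $p'=\mathbb P\{x\ne0\}\in[p/2,p]$. Then $\mathbb Ex=2p'\mathbf e_1$, and the covariance is diagonal by symmetry. Its first entry is $4p'(1-p')\ge p$, and the others are at least $(1-\eta)p$.

Let $v$ be a unit vector, $W=\langle\varphi,v\rangle$ and $k\ge1$. Using $|a|^k\le(\sqrt k/e)^ke^{\sqrt k|a|}$ and $2\sqrt k|v_1|\le2+kv_1^2/2$, we get
$$\mathbb E|W|^k1_{x\ne0}\le2p\,(\sqrt k/e)^k\,e^{2\sqrt k|v_1|+k(1-v_1^2)/2}\le2e^2p\,(k/e)^{k/2}.$$
When $x=0$ we have $|W|^k\le(2p)^k\le2\sqrt e\,p\,(k/e)^{k/2}$. Since $(2e^2+2\sqrt e)p\le1$, it follows that $\|\varphi\|_{\psi_2}^2\le1/e$. Hence $\kappa(\upsilon)\le1/((1-\eta)ep)=\kappa$.

#### 5.2.2 The Leading Term

Put $s'=\max\{s-1,1/4\}$. We show that, once $N/s$ exceeds a threshold depending only on $\eta$,
$$P^*\ge(1-\eta)^4\,2e\kappa\,s'\ell.\tag{9}$$
All limits below are for $N/s\to\infty$ and are uniform in $s$, $\kappa$ and $t$.

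Let $m=\lfloor2(1-\eta)s'\ell\rfloor$, which tends to infinity, and let $P=\lfloor(1-\eta)m/p\rfloor$. Generate the samples with $\delta=1$ from successive members of an i.i.d. Gaussian sequence $g^{(1)},g^{(2)},\dots$. By Chebyshev's inequality, with probability $1-o(1)$ there are at most $m$ such samples. In that case every nonzero sample is a row of the matrix $B$ with rows $(2,g^{(i)})$, $i\le m$. So any $w$ with $Bw=Bw_0$ is feasible.

We need an estimate of Gluskin's type [8] for the columns of $B$ outside $S$. Choose $m$ disjoint subsets of $S^c$, each of size $n=\lfloor(N-s)/m\rfloor$. Let $U$ consist of the $0/1$ vectors with exactly one nonzero entry in each subset and none elsewhere. Then $\omega(U)=m\gamma_n$, where $\gamma_n\ge(1-o(1))\sqrt{2\ell}$ is the expected maximum of $n$ independent standard Gaussian variables.

By (F4), the variable $\min_{\|a\|=1}\max_{u\in U}\langle a,Bu\rangle$ has mean at least $m(\gamma_n-1)$. It is a $\sqrt m$-Lipschitz function of the Gaussian entries, so its variance is at most $m$. With probability at least $1-1/m$, therefore, $B\operatorname{conv}(U)\supset m(\gamma_n-2)\mathbb B$. Every element of $\operatorname{conv}(U)$ has $\ell_1$ norm $m$. Hence every $b\in\mathbb R^m$ equals $Bu$ for some $u$ supported on $S^c$ with
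$$\|u\|_1\le(1+o(1))\|b\|/\sqrt{2\ell}.$$

If $s\ge2$, let $b$ be the sum of columns $2,\dots,s$ of $B$. With probability $1-o(1)$ we have $\|b\|^2\le(1+o(1))m(s-1)$, and then $\|u\|_1<s-1$. The vector $R\sqrt s\,\mathbf e_1+u$ is feasible and has smaller $\ell_1$ norm than $w_0$. If $s=1$, let $b$ be the first column. Then $\|b\|=2\sqrt m$ and $\|u\|_1<1$, so $Ru$ is feasible and has smaller $\ell_1$ norm than $w_0$.

Failure thus has probability $1-o(1)>e^{-1}$. This gives $P^*>(1-\eta)^2e\kappa m$, which proves (9).

With $\eta=1/2$, (9) yields $P^*\gtrsim\kappa s\log(eN/s)$ when $N/s$ exceeds an absolute constant. In the remaining range it suffices to show $P^*\gtrsim\kappa s$. If $P\le s/(2p)$, then with probability at least $1/2$ fewer than $s$ samples are nonzero. Some $v\ne0$ supported on $S$ is then orthogonal to all samples. The function $a\mapsto\|w_0+av\|_1$ is affine near zero, so $w_0$ is not the unique solution.

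#### 5.2.3 The Second Term

The input (7) is the image of a vector with independent coordinates under a matrix with singular values in $[1/2,3/2]$. For $q\le1/2$ these coordinates have variance at least $1/3$, and
$$\|\xi_j\|_{\psi_2}^2=\sup_{k\ge1}\frac{q^{2/k-1}}{k}\le\frac1{q\log(1/q)}.$$
The subgaussian norm of a vector with independent centered coordinates is at most a constant times the largest coordinate norm [22, Lemma 5.24]. Thus $\kappa(\upsilon)\le C'/(q\log(1/q))$ for an absolute constant $C'$, and the same holds when $s=N$. Choose $q=2C'/(\kappa L)$. For large $\kappa_0$ we have $q\le1/2$ and $\log(1/q)\ge L/2$, so $\kappa(\upsilon)\le\kappa$.

Suppose that $\xi_j$ vanishes in every sample for some $j\le s$. If $j\ge2$ or $s=N$, then $w_0-\mathbf e_j$ is feasible. Otherwise $w_0-\mathbf e_1+\mathbf e_N/2$ is feasible. Either vector has smaller $\ell_1$ norm than $w_0$.

These $s$ events are independent, and each has probability $(1-q)^P\ge e^{-2qP}$. If $2qP\le\log s+t/2$, failure has probability at least
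$$1-\exp(-e^{-t/2})\ge(1-e^{-1})e^{-t/2}>e^{-t}.$$
Therefore $P^*\gtrsim\kappa L(\log s+t)$. Together with Section 5.2.2, this proves the theorem. $\square$

### 5.3 Proof of Theorem 3

The lower bound is (9) with $\eta\to0$. For the upper bound, we spend most samples on an approximate dual certificate. It shrinks the cone so much that Theorem 4 can finish with a small fraction of the samples.

Rescale so that $\lambda_{\min}(\operatorname{cov}\upsilon)=1$, and keep $X$, $\mathcal C$ and $z$ from Section 5.1. Fix $\eta\in(0,1/8)$ and a small $\beta>0$, to be chosen in terms of $\kappa$ and $\eta$. In this proof, $\mathcal O(\cdot)$ and $o(\cdot)$ may depend on $\kappa,t,\eta,\beta$, but not on $s$ or the input law.

Preconditioning by the inverse covariance, as in [14], put
$$Z=s^{-1/2}\langle(\operatorname{cov}\upsilon)^{-1}\sigma,\varphi\rangle.$$
Then $\mathbb EZ^2\le1$, $\|Z\|_{\psi_2}^2\le\kappa$ and $\mathbb E\,ZX=(\sigma,0)/\sqrt s$. Let $\zeta$ be $Z$ clipped to $[-M,M]$. For a large enough $M=M(\kappa,\beta)$,
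$$\big\|\mathbb E\,\zeta X-(\sigma,0)/\sqrt s\big\|\le\sqrt{2\kappa}\,\|Z-\zeta\|_{L_2}\le\beta.\tag{10}$$

#### 5.3.1 Counting the Exceptional Coordinates

Let $\gamma=(1+\eta)e\kappa$. For every unit vector $v$, the bound $k^k/k!\le e^k$ gives
$$\mathbb E\exp\frac{\langle\varphi,v\rangle^2}{2\gamma}\le\sum_{k\ge0}\frac{(2k\kappa)^k}{(2\gamma)^kk!}\le1+\frac1\eta.\tag{11}$$
Set $\theta=1/(\gamma\sqrt s)$ and
$$W_j^\pm=\exp\big(\pm\theta\zeta\varphi_j-\gamma\theta^2\zeta^2/2\big),\qquad\Gamma^\pm=\{j\le N:\ \mathbb EW_j^\pm>1+\eta\gamma\theta^2/2\}.$$
We claim that $|\Gamma^\pm|=\mathcal O(s)$. Fix a sign and drop it from the notation.

For a nonempty set $I$, completing the square gives
$$\prod_{j\in I}W_j\le\exp\frac{(\sum_{j\in I}\varphi_j)^2}{2\gamma|I|}.$$
By (11), every such product has expectation at most $1+1/\eta$. We average over random subsets $I\subset\Gamma$ of density $\alpha\in(0,1/2]$, a device used in [12], and obtain
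$$\mathbb E\prod_{j\in\Gamma}\big(1+\alpha(W_j-1)\big)\le1+1/\eta.$$
Jensen's inequality and the bound $\log(1+a)\ge a-a^2$ for $a\ge-1/2$ now give
$$\sum_{j\in\Gamma}\Big(\alpha\,\mathbb E(W_j-1)-\alpha^2\,\mathbb E(W_j-1)^2\Big)\le\log(1+1/\eta).$$

Since $\gamma\theta\le1$, we have $|\log W_j|\le\theta(M|\varphi_j|+M^2/2)$. Together with $\theta\le1$ and $|e^a-1|\le|a|e^{|a|}$, this gives $\mathbb E(W_j-1)^2\le D\theta^2$ for some $D\ge\gamma$ depending only on $\kappa$ and $M$. With $\alpha=\eta\gamma/(4D)$, each summand is at least $\eta^2/(16Ds)$. This proves the claim.

#### 5.3.2 Building the Certificate

Use the first $m=\lceil2\gamma s\ell/(1-4\eta)\rceil$ samples to form
$$y=\frac1m\sum_{i\le m}\zeta_iX_i.$$
Let $H=S\cup\Gamma^+\cup\Gamma^-\cup\{N+1\}$. Then
$$\mathbb E\|(y-\mathbb Ey)_H\|^2\le2\kappa M^2|H|/m=o(1).\tag{12}$$

The event $\mathcal E=\{\sum_{i\le m}\zeta_i^2\le(1+\eta)m\}$ has probability $1-o(1)$. For $j\notin H$, independence of the samples gives
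$$\mathbb E\,e^{\pm\theta my_j}1_{\mathcal E}\le(\mathbb EW_j^\pm)^m\,e^{(1+\eta)\gamma\theta^2m/2}\le\exp\frac{(1+2\eta)m}{2\gamma s}.$$
Since $a_+^2\le(\theta m)^{-2}e^{\theta ma}$ for all real $a$,
$$\mathbb E\Big(|y_j|-\frac{1-\eta}{\sqrt s}\Big)_+^21_{\mathcal E}\le\frac{2}{(\theta m)^2}\exp\Big(-\frac{(1-4\eta)m}{2\gamma s}\Big)\le\frac1{2N\ell^2}.\tag{13}$$
Sum (13) over $j\notin H$ and combine it with (10) and (12). With probability $1-o(1)$,
$$y=(\sigma,0)/\sqrt s+y'+y'',\qquad y'_H=0,\quad\|y'\|_\infty\le\frac{1-\eta}{\sqrt s},\quad\|y''\|\le2\beta.\tag{14}$$

#### 5.3.3 Finishing with the Remaining Samples

Condition on first samples for which (14) holds, and let $\mathcal C_1=\mathcal C\cap\{X_1,\dots,X_m\}^\perp$. For $(v,a)\in\mathcal C_1\cap\mathbb B$,
$$0=\sqrt s\,\langle y,(v,a)\rangle\le-\|v_{S^c}\|_1+(1-\eta)\|v_{S^c}\|_1+2\beta\sqrt s.$$
So (8) applies with $b=2\beta\sqrt s/\eta$ and gives
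$$\omega(\mathcal C_1\cap\mathbb B)^2\le(8\beta^2/\eta^2+o(1))\,s\ell.$$

Apply Theorem 4 to $\mathcal C_1$ with $\lceil\eta s\ell\rceil$ fresh samples, $\nu=5\sqrt s$, and $t+1$ in place of $t$. Its hypothesis holds if $\beta$ is small in terms of $\kappa$ and $\eta$, and $N/s$ is large. With total probability at least $1-o(1)-e^{-t-1}\ge1-e^{-t}$, no nonzero vector of $\mathcal C$ is orthogonal to all the $X_i$. As in Section 5.1, this rules out failure. Hence
$$P^*\le\Big(\frac{2e\kappa(1+\eta)}{1-4\eta}+\eta\Big)s\ell+2$$
for large $N/s$. Letting $\eta\to0$ completes the proof. $\square$

### 5.4 Proof of Theorem 4

Throughout, $X$ satisfies (4), and $A_m$ is a matrix whose rows $X_1,\dots,X_m$ are independent copies of $X$.

#### 5.4.1 Bounding a Multiplier Process

**Lemma 1.** *Let $\zeta$ be a function of $X$ with $\mathbb E\zeta^2\le1$ and $|\zeta|\le M$, where $M\ge1$. Let $\tau:\mathbb R\to\mathbb R$ be $1$-Lipschitz with $\tau(0)=0$, and let $F\subset\mathbb B$ be nonempty and compact. For independent Rademacher signs $\varepsilon_i$,*
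$$\mathbb E\sup_{v\in F}\sum_{i\le m}\varepsilon_i\zeta_i\,\tau(\langle X_i,v\rangle)\lesssim\sqrt{\kappa m}\,\Big(\omega(F)+\sqrt{\log(2M)}\Big).$$

*Proof.* Let $\xi$ be the smallest number in $\{1,2,4,\dots\}$ that is at least $|\zeta|$. Then $\xi\le2M$ and $\mathbb E\xi^2\le5$. Put $Y=\varepsilon X$, which is centered and satisfies $\mathbb E\,\xi Y=0$. Conditionally on the $X_i$, apply the contraction principle to the maps $a\mapsto\zeta_i\tau(a/\xi_i)$. It bounds the left side by $\mathbb E\,h_F(\sum_i\xi_iY_i)$.

Take $G$ from (F1), drawn conditionally independently of $\xi$ given $Y$. Then $Y=C_0\sqrt\kappa\,\mathbb E[G\mid Y,\xi]$. It follows that $\mathbb E\,\xi G=0$ and, by Jensen's inequality,
$$\mathbb E\,h_F\Big(\sum_i\xi_iY_i\Big)\le C_0\sqrt\kappa\ \mathbb E\,h_F\Big(\sum_i\xi_iG_i\Big).$$

Let $p_a=\mathbb P\{\xi=a\}$. Given $\xi=a$, the law of $G$ has density at most $1/p_a$ with respect to the Gaussian law, so its relative entropy is at most $\log(1/p_a)$. Apply (F2) for each $a$. This produces a standard Gaussian vector $G'$, independent of $\xi$, such that $\Delta=G-G'$ satisfies
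$$\mathbb E\,\xi^2\|\Delta\|^2\le2\sum_aa^2p_a\log\frac1{p_a}\le2\sum_a\big(4a^2p_a\log a+a^{-2}\big)\le40\log(2M)+3.$$
The middle step uses $p\log(1/p)\le p\log b+1/b$ with $b=a^4$.

The vectors $\xi_i\Delta_i$ are independent and centered. Given the $\xi_i$, the sum $\sum_i\xi_iG_i'$ is Gaussian with covariance $\sum_i\xi_i^2$ times the identity. Since $F\subset\mathbb B$,
$$\mathbb E\,h_F\Big(\sum_i\xi_iG_i\Big)\le\mathbb E\,h_F\Big(\sum_i\xi_iG_i'\Big)+\mathbb E\Big\|\sum_i\xi_i\Delta_i\Big\|\le\sqrt{5m}\,\omega(F)+\sqrt{m(40\log(2M)+3)}.\qquad\square$$

#### 5.4.2 Convex Sets Away from the Origin

**Lemma 2.** *Let $F\subset\mathcal C\cap\mathbb B$ be nonempty, compact and convex, with $\|v\|\ge1/4$ on $F$. If $t\ge1$ and $m\ge C_1\kappa(\omega(F)^2+Lt)$, then with probability at least $1-e^{-t}$,*
$$\|A_mv\|>\sqrt m/12\qquad\text{for all }v\in F.$$

*Proof.* Write $Z_v=\langle X,v\rangle$. Let $v_0$ minimize $\|Z_v\|_{L_2}$ over $F$, and put $Z=Z_{v_0}/\|Z_{v_0}\|_{L_2}$. By (4), $\|Z_{v_0}\|_{L_2}\ge\|v_0\|\ge1/4$ and $\|Z\|_{\psi_2}^2\le\kappa$. Since $F$ is convex, optimality of $v_0$ gives
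$$\mathbb E\,ZZ_v\ge\|Z_{v_0}\|_{L_2}\ge1/4\qquad(v\in F).$$

Let $k=20L$ and $M=e\sqrt{\kappa k}$, and let $\tau$ clip its argument to $[-M,M]$. Any variable $W$ with $\|W\|_{\psi_2}^2\le\kappa$ satisfies
$$\mathbb E(W-\tau(W))^2\le M^{2-k}\,\mathbb E|W|^k\le M^2e^{-k}.$$
Put $\zeta=\tau(Z)$ and $f_v=\zeta\,\tau(Z_v)$. By the Cauchy–Schwarz inequality,
$$|\mathbb E\,ZZ_v-\mathbb Ef_v|\le(\sqrt{2\kappa}+1)Me^{-k/2}\le11\sqrt L\,e^{-9L}<1/16.$$
Thus $\mathbb Ef_v\ge3/16$ on $F$. Also $|f_v|\le M^2$ and $\mathbb Ef_v^2\le M^2$, where $M^2\asymp\kappa L$.

Let $V=\sup_{v\in F}\big(\mathbb Ef_v-\frac1m\sum_if_v(X_i)\big)$. Symmetrization and Lemma 1 give $\mathbb EV\lesssim\sqrt{\kappa(\omega(F)^2+L)/m}$. For large $C_1$, (F3) shows that $V\le1/16$ except with probability $e^{-t-1}$. Applied to the single function $\zeta^2-\mathbb E\zeta^2$, it shows that $\sum_i\zeta_i^2\le2m$ except with probability $e^{-t-1}$. On both events, every $v\in F$ satisfies
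$$\frac18\le\frac1m\sum_i\zeta_i\,\tau(\langle X_i,v\rangle)\le\sqrt{\frac2m}\,\|A_mv\|.$$
Since $8\sqrt2<12$, the lemma follows. $\square$

#### 5.4.3 Halving the Width

**Lemma 3.** *Let $\mathcal K$ be closed and convex with $0\in\mathcal K\subset\mathcal C$. Define*
$$\mathcal K'=\{v:\ 2v\in\mathcal K,\ \|A_mv\|\le\sqrt m/12\},\qquad T=\mathcal K\cap\mathbb B,\qquad T'=\mathcal K'\cap\mathbb B.$$
*Let $y$ be an integrable random vector independent of $A_m$. If $t\ge1$ and $m\ge C_1\kappa(\omega(T)^2+Lt)$, then with probability at least $1-3e^{-t}$ over $A_m$,*
$$\mathbb E_y\,h_{T'}(y)\le\tfrac12\,\mathbb E_y\,h_T(y).$$

*Proof.* Note that $T'\subset T$. Since $\mathcal K$ meets the interior of $\mathbb B$, convex duality [19, Corollary 16.4.1] gives
$$h_T(y)=\min_r\big\{\|r\|+h_{\mathcal K}(y-r)\big\}.$$
Let $r=r(y)$ be the minimizer of least norm. It is measurable and does not depend on $A_m$. Since $h_{\mathcal K}\ge0$, we have $\|r\|\le\|y\|$.

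For $r\ne0$, let $I(y)$ be the indicator that $T'$ meets the convex cap
$$\{v\in T:\ \langle r,v\rangle\ge\|r\|/4\}.$$
For $r=0$ put $I(y)=0$. Lemma 2, applied to the cap when it is nonempty, gives $\mathbb P\{I(y)=1\}\le e^{-t}$ for each fixed $y$.

Write $\langle y,v\rangle=\langle y-r,v\rangle+\langle r,v\rangle$ for $v\in T'$, and use $2v\in\mathcal K$. This gives
$$h_{T'}(y)\le\tfrac12h_{\mathcal K}(y-r)+\|r\|\Big(\tfrac14+\tfrac34I(y)\Big)=\tfrac12h_T(y)+\tfrac14\|r\|\big(3I(y)-1\big).$$
By Fubini's theorem and Markov's inequality, $3\,\mathbb E_y\big[\|r\|I(y)\big]\le\mathbb E_y\|r\|$ with probability at least $1-3e^{-t}$. $\square$

#### 5.4.4 Iterating over Batches

Fix an integer $J\ge1$ with $J\le\log_2\nu+\mathcal O(1)$, to be specified below. Set
$$b=\lceil8C_1\kappa L\rceil,\qquad Q=\lfloor P/(2b)\rfloor,\qquad n_j=\lceil4^{-j}Q/8\rceil,\qquad m_j=bn_j.$$
For large $C$ we have $Q\ge P/(4b)$, so $m_j\ge4^{-j}P/32$. Extend the first $bQ$ rows of $A$ by independent copies of $X$ to an infinite sequence, and divide it into blocks of $b$ rows.

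Start from $\mathcal K_0=\mathcal C$, and write $T_j=\mathcal K_j\cap\mathbb B$. A *trial* at level $j$ reads the next $n_j$ blocks and forms $\mathcal K_j'$ as in Lemma 3. It succeeds if the conclusion of that lemma holds both for $y=g$ and for $y=z$. After a success, set $\mathcal K_{j+1}=\mathcal K_j'$ and move to level $j+1$. Otherwise repeat the trial with new blocks. By construction,
$$\omega(T_j)^2\le4^{-j}d,\qquad\mathbb E_z\,h_{T_j}(z)\le2^{-j}\nu.\tag{15}$$

If $P\ge64C_1\kappa d$, then $m_j\ge C_1\kappa\big(4^{-j}d+L(2n_j+2)\big)$. By Lemma 3, conditionally on the past, a trial at level $j$ is unsuccessful with probability at most $6e^{-2n_j-2}\le e^{-2n_j}$. The number $U_j$ of unsuccessful trials at level $j$ therefore satisfies
$$\mathbb E\big[e^{n_jU_j}\mid\text{earlier levels}\big]\le\sum_{k\ge0}e^{-n_jk}\le e.$$
Hence $\sum_{j<J}n_jU_j\le J+t+1$ except with probability $e^{-t-1}$. In that case the number of blocks read before level $J$ is at most
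$$Q/6+2J+t+1\le Q,$$
provided $C$ is large. So, with probability at least $1-e^{-t-1}$, the procedure reaches level $J$ within the first $bQ$ rows of $A$. Call this event $\mathcal G$.

On $\mathcal G$, for every $j\le J$,
$$v\in\mathcal C,\quad\|Av\|\le2^{-j}\sqrt P/70\quad\Longrightarrow\quad v\in\mathcal K_j.\tag{16}$$
This is trivial for $j=0$. If $v$ satisfies the hypothesis at level $j+1$, then $2v\in\mathcal K_j$ by induction. The successful batch at level $j$ is a submatrix of $A$, and $\|Av\|\le\sqrt{m_j}/12$. Hence $v\in\mathcal K_{j+1}$.

#### 5.4.5 Combining the Bounds

Put $\rho_0=1+\kappa Ld/P$.

**Case 1: $\nu^2\le\rho_0$.** Take $J=\lfloor\log_2\nu\rfloor+1$. On $\mathcal G$, by (5) and (15), every $v\in T_J$ satisfies
$$\|v\|\le\mathbb E_z\langle z,v\rangle_+\le\mathbb E_z\,h_{T_J}(z)<1.$$
So $\mathcal K_J$ contains no unit vector. By (16), every unit vector of $\mathcal C$ satisfies $\|Av\|>\sqrt P/(140\nu)$.

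**Case 2: $\nu^2>\rho_0$.** Let $J$ be the least integer with $4^J\ge C_2\rho_0$, for a large constant $C_2$. Then $J\le\log_2\nu+\mathcal O(1)$, and (15) gives $\omega(T_J)^2\le P/(C_2\kappa L)$.

Condition on the first $bQ$ rows, and suppose that $\mathcal G$ holds. If $T_J$ contains no unit vector, (16) already gives the claim. Otherwise let $\mathcal N$ be a maximal $1$-separated set of unit vectors in $T_J$. Sudakov's minoration gives $\log|\mathcal N|\le C_3\,\omega(T_J)^2$. The convex caps
$$\{v\in T_J:\ \langle v,u\rangle\ge1/2\},\qquad u\in\mathcal N,$$
cover the unit vectors of $T_J$.

Apply Lemma 2 to each cap, using the remaining $P-bQ\ge P/2$ rows and the parameter $\log|\mathcal N|+t+1$. Its hypothesis holds because, for large $C_2$ and then large $C$,
$$C_1\kappa\Big(\omega(T_J)^2+L(\log|\mathcal N|+t+1)\Big)\le\frac{C_1(1+C_3)}{C_2}P+C_1\kappa L(t+1)\le\frac P2.$$
By a union bound, except with probability $e^{-t-1}$, every unit vector of $T_J$ satisfies $\|Av\|>\sqrt{P/2}/12$. By (16), every other unit vector of $\mathcal C$ satisfies $\|Av\|>2^{-J}\sqrt P/70\gtrsim\sqrt{P/\rho_0}$.

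In both cases the exceptional probability is at most $2e^{-t-1}\le e^{-t}$. $\square$
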